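# Tight bounds for deterministically finding a small subset that approximates the centroid in a norm given by an oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a normed space of type 2 with constant $\tau$, a random sample of $O(\tau^2/\varepsilon)$ points approximates the centroid of an $n$-point set with squared error $\varepsilon$ times the variance (Maurey's lemma). We determine the cost of derandomizing this lemma when the norm is given by an oracle. For every fixed $\tau>1$, a deterministic algorithm with $O(n/\varepsilon)$ queries finds such a subset of size $(1/\varepsilon)^{1+(2\ln\tau+o(1))/\ln\ln(1/\varepsilon)}$. No deterministic algorithm with polynomially many queries guarantees a smaller size independent of $n$ and the dimension, and size $O(1/\varepsilon)$ requires $2^{(1/\varepsilon)^{\Omega(1)}}$ queries. We prove corresponding trade-offs for every type $q\in(1,2]$ and for norms close to uniformly smooth ones. The lower bounds use no complexity assumption. They rest on a renorming lemma: for $1<p<2$, any $N\ge2$ vectors of $\ell_p^d$ keep their exact lengths in some norm with type 2 constant $O((\log N)^{1/p-1/2})$.

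*Keywords:* Computational geometry; Derandomization; Approximate Carathéodory theorem; Query complexity

## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $S$ be a multiset of $n$ points with centroid $c(S)$. Fix $q\in(1,2]$ and write

$$\gamma=1-\frac1q,\qquad \sigma(S)=\Big(\frac1n\sum_{x\in S}\|x-c(S)\|^q\Big)^{1/q}.$$

For $q=2$ we also write $\mathrm{Var}(S)=\sigma(S)^2$. The norm has *type* $(q,\tau)$ if

$$E\Big\|\sum_i\epsilon_iy_i\Big\|^q\le\tau^q\sum_i\|y_i\|^q\tag{1}$$

for every finite list of vectors $y_i$, where the $\epsilon_i$ are independent uniform signs.

In such a norm, the centroid of $m$ random points of $S$ lies within $2\tau\sigma(S)m^{-\gamma}$ of $c(S)$ in expectation. For the Euclidean norm, which has type $(2,1)$, Worah and Sen [21] matched the random sample deterministically in linear time. We ask whether this can be done in every norm where sampling works.

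An algorithm receives the coordinates of $S$ and may *query* the norm of any vector. Our lower bounds count only queries. They also allow the output points to carry arbitrary real weights that sum to 1. The main result is the following.

**Theorem 1.** *Fix $\tau>1$ and let $\varepsilon\to0$. Given $S$ and an oracle for a norm of type $(2,\tau)$, consider the task of finding $T\subseteq S$ with $\|c(T)-c(S)\|^2\le\varepsilon\,\mathrm{Var}(S)$.*

*(a) A deterministic algorithm with $O(n/\varepsilon)$ queries and $O(nd/\varepsilon)$ arithmetic operations achieves*

$$|T|\le(1/\varepsilon)^{1+\frac{2\ln\tau+o(1)}{\ln\ln(1/\varepsilon)}}.$$

*(b) If a deterministic algorithm makes $\mathrm{poly}(n,d,1/\varepsilon)$ queries and guarantees $|T|\le m(\varepsilon)$, then*

$$m(\varepsilon)\ge(1/\varepsilon)^{1+\frac{2\ln\tau-o(1)}{\ln\ln(1/\varepsilon)}}.$$

*(c) A deterministic algorithm that guarantees $|T|=O(1/\varepsilon)$ needs $2^{(1/\varepsilon)^{\Omega(1)}}$ queries, even when $n=d=O(1/\varepsilon)$.*

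Theorem 1 is a case of a general trade-off. An algorithm that returns at most $m$ points has *loss* at most $K$ if its output always satisfies

$$\|c(T)-c(S)\|\le K\sigma(S)m^{-\gamma}.$$

**Theorem 2.** *Consider norms of type $(q,\tau)$, $\tau>1$, given by an oracle. Put $\beta(b)=\ln\tau/\ln b$.*

*(a) For every integer $b\ge2$ with $\beta(b)<\gamma$, a deterministic algorithm with at most $2^{b+2}n$ queries and $O(2^bnd)$ operations has loss at most*

$$\frac{5\tau}{\gamma-\beta(b)}\,m^{\beta(b)}.$$

*(b) Let $n\ge2m$. Every deterministic algorithm that makes at most $Q\ge1$ queries on $n$ points in $\mathbb R^n$ has loss at least*

$$\tfrac14\,m^{\min\{\gamma,\beta(B)\}},\qquad B=C_q\ln(Q+2).$$

*The constant $C_q$ depends only on $q$, and $C_2<17$.*

With a budget of $Q\ge16n^2$ queries, part (a) allows $b=\lfloor\frac12\log_2Q\rfloor$. So, for fixed $q,\tau$ and large $Q$, the two parts agree up to a constant factor in the loss and a polynomial change in $Q$.

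Greedy algorithms such as that of [21] use a property stronger than type. A norm $|\cdot|$ is *$(q,\tau)$-smooth* if

$$\tfrac12\big(|x+y|^q+|x-y|^q\big)\le|x|^q+\tau^q|y|^q\quad\text{for all }x,y.\tag{2}$$

We call $\|\cdot\|$ *$\nu$-close* to $|\cdot|$ if $|x|\le\|x\|\le e^\nu|x|$ for all $x$. Applying (2) repeatedly shows that $\|\cdot\|$ then has type $(q,e^\nu\tau)$. The last theorem determines how nearly smooth the norm must be.

**Theorem 3.** *Fix $q$, $\tau>1$ and $\delta>0$, and let $\nu>0$ be sufficiently small in terms of these. Let $n\ge2m$, $Q\ge16n^2$ and $\Lambda=(\ln Q)/\nu$. Consider oracle norms, in any dimension, that are $\nu$-close to an unknown $(q,\tau)$-smooth norm. The least loss $K$ of a deterministic algorithm with $Q$ queries on $n$ points satisfies*

$$\tfrac14\,m^{(1-\delta)\ln\tau/\ln\Lambda}\le K\le\frac{20\tau}{\gamma}\,m^{(1+\delta)\ln\tau/\ln\Lambda}.$$

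In this setting, if $Q$ is polynomial in $m$, constant loss is possible exactly when $\nu\le m^{-\Omega(1)}$. For random sampling, the same perturbation costs only a factor $e^\nu$.

## 2. Preliminaries and background

The statement to be derandomized is due to Maurey. Its Euclidean form appears in [11] and underlies the $k$-means algorithm of [16]. Barman [3] applied its $\ell_p$ form to Nash equilibria and dense subgraphs.

**Lemma 1.** (See [19].) *If the norm has type $(q,\tau)$ and $T$ consists of $m$ independent uniform samples from $S$, then*

$$E\|c(T)-c(S)\|^q\le\big(2\tau\sigma(S)m^{-\gamma}\big)^q.$$

Type is the natural hypothesis here. A Banach space admits a dimension-free approximation theorem of this kind exactly when it has some type $q>1$; see [13]. Ivanov and Kadets [14] show that Maurey's exponent is optimal in every infinite-dimensional space that attains its supremal type.

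The known deterministic versions use smoothness. Donahue, Gurvits, Darken and Sontag [8] and Ivanov [12] analyze greedy selection in uniformly smooth spaces. Mirrokni et al. [17] and Combettes and Pokutta [6] treat $\ell_p$ by first-order methods. Ivanov [13, Problem 3.2] asks for a further greedy proof of a bound of this kind. These methods do not cover Lemma 1 in full, since James [15] constructed nonreflexive spaces of type 2, and such spaces have no equivalent uniformly smooth norm. We know of no earlier lower bound separating deterministic from randomized algorithms for norms with a bounded type constant.

Our algorithm combines three known ideas: repeated halving from discrepancy theory [4,20], the grouping argument behind the submultiplicativity of type constants [18], and conditional expectations as in [21]. The main contribution is the proof that this combination is optimal.

That proof uses an adversary that answers as a fixed body and chooses the true body afterwards, as in the volume lower bounds of [2,9]. We construct the true norm by complex interpolation of a family of spaces, a method of Coifman et al. [5]. It is classical that interpolation preserves uniform convexity and smoothness [7]. We prove the version we need, using only the next two results.

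**Lemma 2.** (See [1].) *For $r\ge2$, complex $\ell_r$ is $(2,\sqrt{r-1})$-smooth.*

**Lemma 3.** (Hirschman; see [10, Lemma 1.3.8].) *For $0<\theta<1$ there are probability measures $\mu_0,\mu_1$ on $\mathbb R$ with the following property. If $f$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1$, then*

$$|f(\theta)|^q\le\Big(\int|f(\mathrm it)|^q\,d\mu_0(t)\Big)^{1-\theta}\Big(\int|f(1+\mathrm it)|^q\,d\mu_1(t)\Big)^{\theta}.$$

This form follows from the usual logarithmic one by Jensen's inequality.

## 3. Derandomization in blocks

The algorithm has two integer parameters $g,h\ge1$, with $b=gh\ge2$. It fixes $g$ signs at a time by exhaustive search, and it starts a new partial sum after $h$ such steps.

**Algorithm Block-Centroid**

*Input:* A multiset $S$ of $n$ points and an integer $m\ge1$.

*Output:* A nonempty $T\subseteq S$ with $|T|\le m$.

*Notation:* Translate $S$ so that $c(S)=0$. For $A\subseteq S$, let $\Sigma(A)=\sum_{x\in A}x$ and $V(A)=\sum_{x\in A}\|x\|^q$.

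*Procedure* Sign$(y_1,\dots,y_k)$. Repeat the following until the list contains one vector.

1. Cut the list into blocks of $b$ vectors, and each block into groups of $g$ vectors. The last block and its last group may be shorter.
2. For each block with at least two vectors, set $z=0$ and process its groups in order. For each group, add to $z$ the signed sum of that group which minimizes the new value of $\|z\|$. Then replace the block by $z$.

The remaining vector is a signed sum $\sum_i\epsilon_iy_i$. Return these signs.

*Main loop.* Set $A=S$. While $|A|>m$, do the following.

1. If $|A|$ is odd, add a dummy point $0$. Arrange the points in pairs $(u_i,v_i)$, $1\le i\le k$.
2. Compute $(\epsilon_i)=\text{Sign}(u_1-v_1,\dots,u_k-v_k)$.
3. Let $A^+$ contain $u_i$ when $\epsilon_i=1$ and $v_i$ when $\epsilon_i=-1$. Let $A^-$ contain the other points. Discard the dummy.
4. Replace $A$ by whichever of $A^+,A^-$ has the smaller value of $V$.

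Return $T=A$.

**Lemma 4.** *Suppose that one of the following holds.*

*(i) The norm has type $(q,\tau)$, $h=1$, and $\lambda=\tau$.*

*(ii) The norm is $\nu$-close to a $(q,\tau)$-smooth norm, and $\lambda=e^{\nu h}\tau$.*

*Then the signs returned by* Sign *satisfy*

$$\Big\|\sum_i\epsilon_iy_i\Big\|\le\lambda^{\lceil\log_bk\rceil}\Big(\sum_i\|y_i\|^q\Big)^{1/q}.$$

**Proof.** We claim that each block is replaced by a vector $z$ with $\|z\|^q\le\lambda^q\sum\|y\|^q$, where the sum is over the block.

In case (i), the block is a single group. The minimum over its signings is at most the average, so the claim follows from (1).

In case (ii), let $|\cdot|$ be the smooth norm and let $z$ be the partial sum before a group $G$. One application of (2) for each member of $G$ gives

$$E\Big|z+\sum_{y\in G}\epsilon_yy\Big|^q\le|z|^q+\tau^q\sum_{y\in G}|y|^q.$$

By $\nu$-closeness, the new partial sum $z'$ therefore satisfies

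$$\|z'\|^q\le e^{q\nu}\Big(\|z\|^q+\tau^q\sum_{y\in G}\|y\|^q\Big).$$

A block has at most $h$ groups, and the claim follows.

Thus each repetition in Sign multiplies the sum of the $q$th powers of the norms in the list by at most $\lambda^q$. There are $\lceil\log_bk\rceil$ repetitions. $\square$

**Lemma 5.** *In the setting of Lemma 4, put $\beta=\ln\lambda/\ln b$ and suppose $\alpha=\gamma-\beta>0$. Then Block-Centroid has loss at most $5\lambda m^\beta/\alpha$.*

**Proof.** If $n\le m$ the error is zero. Otherwise let $S=A_0,A_1,\dots,A_J=T$ be the successive sets. Let $k_j$ be the number of pairs in round $j$, and write $t=|T|$ and $\sigma=\sigma(S)$.

Since $|A_j|\ge\lfloor|A_{j-1}|/2\rfloor$, we have $|A_{j-1}|+1\le2(|A_j|+1)$. It follows that

$$k_j\le|A_j|+1\le2^{J-j}(t+1),\qquad n\le2^J(t+1),\qquad t+1\ge m/2,$$

and also $t\ge1$. Step 4 at least halves $V$, so

$$\tfrac12V(A_{j-1})\le2^{-j}n\sigma^q\le2^{J-j}(t+1)\sigma^q.$$

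Let $D_j=\sum_i\epsilon_i(u_i-v_i)$ in round $j$. Then $\Sigma(A_j)=\frac12\Sigma(A_{j-1})\pm\frac12D_j$. We apply Lemma 4, using $\lambda^{\lceil\log_bk\rceil}\le\lambda k^\beta$ and $\|u-v\|^q\le2^{q-1}(\|u\|^q+\|v\|^q)$. Since $\beta+1/q=1-\alpha$, this gives

$$\tfrac12\|D_j\|\le\lambda k_j^\beta\big(\tfrac12V(A_{j-1})\big)^{1/q}\le\lambda\sigma\big(2^{J-j}(t+1)\big)^{1-\alpha}.$$

As $\Sigma(A_0)=0$, we obtain

$$\|c(T)\|\le\frac1t\sum_{j=1}^J2^{-(J-j)}\cdot\tfrac12\|D_j\|\le\frac{t+1}{t}\cdot\frac{\lambda\sigma\,(t+1)^{-\alpha}}{1-2^{-\alpha}}.$$

For $0<\alpha\le\frac12$ we have $(t+1)^{-\alpha}\le\sqrt2\,m^{-\alpha}$ and $1-2^{-\alpha}\ge0.58\alpha$. Hence $\|c(T)\|\le5\lambda\sigma m^{-\alpha}/\alpha$. $\square$

*Time complexity:* A block of $w\ge2$ vectors shortens the list by $w-1\ge w/2$. A call of Sign on $k$ vectors therefore processes at most $2(k-1)$ vectors, and at most that many groups. Also $k_j-1\le(n-1)/2^j$, so fewer than $2n$ groups are processed in all rounds together.

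Each group takes at most $2^g$ queries. In Gray code order, each query takes $O(1)$ vector operations. The values $\|x\|^q$ for $x\in S$ are computed once. The total is at most $2^{g+2}n$ queries and $O(2^gnd)$ operations.

Taking $g=b$ and $h=1$ proves Theorem 2(a).

## 4. Limits of derandomization

We prove the lower bounds for a stronger oracle. A *strong query* names a nonempty closed convex set $W\subseteq\mathbb R^d$. The oracle returns a point $a\in W$ of least norm and the value $\|a\|$. If $a\ne0$, it also returns a functional $\phi$ of dual norm 1 with $\langle\phi,x\rangle\ge\|a\|$ for all $x\in W$. When several answers are valid, it may return any of them.

A singleton $W$ gives a norm value and a subgradient. A hyperplane gives the dual norm. Segments and polytopes give exact line searches and projections.

Throughout this section, let

$$0<\theta<1,\qquad\frac1p=\frac{1-\theta}{q}+\theta=\frac1q+\theta\gamma,\qquad c_q=3^{1/(q-1)}.$$

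Thus $1<p<q$, and the conjugate exponents satisfy $1/q'=\gamma$ and $1/p'=(1-\theta)\gamma$.

The adversary will answer as if the norm were $\ell_p$, where the input has no good small subset. The next lemma shows that its answers are also correct for a norm in which random subsets are good.

**Lemma 6.** *Let $r\ge2$, and let $\phi_1,\dots,\phi_N\in\mathbb R^d$ satisfy $\|\phi_j\|_{p'}=1$. There is a norm $\|\cdot\|$ on $\mathbb R^d$ such that*

$$\max_j|\langle\phi_j,x\rangle|\le\|x\|\le\|x\|_p\quad\text{for all }x,\tag{3}$$

*and which is $\nu_0$-close to a $(q,\tau_0)$-smooth norm, where*

$$\nu_0=\frac{\theta\ln(N+1)}r,\qquad\tau_0=(c_qr)^{\theta\gamma}.$$

**Proof.** Write $E$ for the average over a sign $\pm$. Put $\kappa=(c_qr)^\gamma$, so that $\kappa^q=3r^{q-1}$ and $\tau_0=\kappa^\theta$.

*Step 1: two smooth spaces.* Complex $\ell_q$ is $(q,1)$-smooth, because for complex scalars

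$$E|u\pm v|^q\le(|u|^2+|v|^2)^{q/2}\le|u|^q+|v|^q.$$

Complex $\ell_r$ is $(q,\kappa)$-smooth. The case $x=0$ is trivial, so let $\|x\|_r=1$ and $\|y\|_r=w$. Lemma 2 and the triangle inequality give

$$E\|x\pm y\|_r^q\le\min\{1+rw^2,\ (1+w)^q\}.$$

If $w\le1$, the right side is at most

$$1+\min\{rw^2,3w\}\le1+(rw^2)^{q-1}(3w)^{2-q}\le1+\kappa^qw^q.$$

If $w\ge1$, it is at most $1+(2^q-1)w^q\le1+\kappa^qw^q$.

*Step 2: the construction.* Extend each $\phi_j$ to an entire vector-valued function with coordinates

$$\phi_{jk}(z)=\operatorname{sgn}(\phi_{jk})\,|\phi_{jk}|^{(1-z)/(1-\theta)},$$

where zero coordinates remain zero. Then for all real $t$,

$$\phi_j(\theta)=\phi_j,\qquad\|\phi_j(\mathrm it)\|_{q'}=1,\qquad\|\phi_j(1+\mathrm it)\|_\infty\le1.\tag{4}$$

Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. For each real $t$, define a norm on $\mathbb C^d$ by

$$[v]_t=\Big(\|v\|_r^r+\sum_{j=1}^N|\langle\phi_j(1+\mathrm it),v\rangle|^r\Big)^{1/r}.$$

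This is the norm of a subspace of complex $\ell_r$, so it is $(q,\kappa)$-smooth. By (4),

$$[v]_t\le(N+1)^{1/r}\|v\|_1.\tag{5}$$

Let $\mathcal F$ be the vector space of entire functions $F:\mathbb C\to\mathbb C^d$ that are bounded on the strip $0\le\operatorname{Re}z\le1$. With $\mu_0,\mu_1$ from Lemma 3, define two seminorms on $\mathcal F$ by

$$M_0(F)^q=\int\|F(\mathrm it)\|_q^q\,d\mu_0(t),\qquad M_1(F)^q=\int[F(1+\mathrm it)]_t^q\,d\mu_1(t).$$

Integrating the inequalities of Step 1 gives

$$\begin{aligned}E\,M_0(F\pm G)^q&\le M_0(F)^q+M_0(G)^q,\\ E\,M_1(F\pm G)^q&\le M_1(F)^q+\kappa^qM_1(G)^q.\end{aligned}\tag{6}$$

For $x\in\mathbb R^d$, set

$$\rho(x)=\inf\big\{M_0(F)^{1-\theta}M_1(F)^\theta:\ F\in\mathcal F,\ F(\theta)=x\big\}.$$

*Step 3: bounds on $\rho$.* Let $F(\theta)=x$, and put $f(z)=\langle\phi_j(z),F(z)\rangle$. By (4) and Hölder's inequality, $|f(\mathrm it)|\le\|F(\mathrm it)\|_q$. By the definition of $[\cdot]_t$, we have $|f(1+\mathrm it)|\le[F(1+\mathrm it)]_t$. The same two bounds hold when $f$ is a coordinate of $F$. Lemma 3 therefore gives

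$$\rho(x)\ge\max_j|\langle\phi_j,x\rangle|\qquad\text{and}\qquad\rho(x)\ge\|x\|_\infty.\tag{7}$$

For an upper bound, let $\|x\|_p=1$ and take

$$F_k(z)=\operatorname{sgn}(x_k)\,|x_k|^{p((1-z)/q+z)}.$$

Then $F(\theta)=x$, $\|F(\mathrm it)\|_q=1$ and $\|F(1+\mathrm it)\|_1=1$. The function $\rho$ is absolutely homogeneous, so (5) yields

$$\rho(x)\le(N+1)^{\theta/r}\|x\|_p=e^{\nu_0}\|x\|_p\quad\text{for all }x.\tag{8}$$

*Step 4: $\rho$ is a smooth norm.* For real $a$, multiplying $F$ by $e^{a(z-\theta)}$ multiplies $M_0(F)$ by $e^{-a\theta}$ and $M_1(F)$ by $e^{a(1-\theta)}$. It changes neither $F(\theta)$ nor $M_0(F)^{1-\theta}M_1(F)^\theta$. If $F(\theta)=x\ne0$, both seminorms are positive by (7), so their ratio can be prescribed.

Consequently, for every $x$, every $X>\rho(x)$ and every $\omega>0$, there is $F\in\mathcal F$ with

$$F(\theta)=x,\qquad M_0(F)\le\omega^\theta X,\qquad M_1(F)\le\omega^{\theta-1}X.\tag{9}$$

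For $x=0$ we take $F=0$. Adding two functions given by (9) with $\omega=1$ proves the triangle inequality for $\rho$. By (7), $\rho$ is a norm.

Now let $X>\rho(x)$ and $Y>\rho(y)$. Use (9) to choose $F$ for $x$ with $\omega=1$, and $G$ for $y$ with $\omega=\kappa$. Both right sides in (6) are then at most $X^q+\kappa^{\theta q}Y^q$. By Hölder's inequality,

$$E\,\rho(x\pm y)^q\le\big(E\,M_0(F\pm G)^q\big)^{1-\theta}\big(E\,M_1(F\pm G)^q\big)^\theta\le X^q+\tau_0^qY^q.$$

Letting $X\downarrow\rho(x)$ and $Y\downarrow\rho(y)$ shows that $\rho$ is $(q,\tau_0)$-smooth.

*Step 5: the final norm.* Put

$$|x|=e^{-\nu_0}\rho(x),\qquad\|x\|=\max\Big\{|x|,\ \max_j|\langle\phi_j,x\rangle|\Big\}.$$

The norm $|\cdot|$ is $(q,\tau_0)$-smooth. By (7), $|x|\le\|x\|\le\rho(x)=e^{\nu_0}|x|$. Inequality (3) follows from (8) and $\|\phi_j\|_{p'}=1$. $\square$

We record what the lemma gives for type. If $N\ge2$, take $r=2\ln(N+1)$. Then $\nu_0=\theta/2$, and the norm has type $(q,e^{\nu_0}\tau_0)$ with

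$$e^{\nu_0}\tau_0=\big(C_q\ln(N+1)\big)^{\theta\gamma},\qquad C_q=2e^{1/(2\gamma)}c_q.\tag{10}$$

In particular, $C_2=6e<17$.

**Lemma 7.** *Fix $\theta$, $r$ and $Q$. Let $\mathcal C$ be a class containing all norms given by Lemma 6 with $N=Q+1$. Suppose that a deterministic algorithm, on a fixed input, makes at most $Q$ strong queries for every norm in $\mathcal C$. Let $v$ be a vector determined by its output. Then there are a norm $\|\cdot\|\le\|\cdot\|_p$ in $\mathcal C$ and valid oracle answers for which $\|v\|=\|v\|_p$.*

**Proof.** Answer every query as in $\ell_p$. Consider a query $W$ with answer $(a,\|a\|_p,\phi)$, and any norm satisfying (3) for a list that includes $\phi$. For $x\in W$,

$$\|x\|\ge\langle\phi,x\rangle\ge\|a\|_p\ge\|a\|.$$

So $a$ minimizes the new norm on $W$. Taking $x=a$ gives $\|a\|=\|a\|_p=\langle\phi,a\rangle$, and by (3) the functional $\phi$ has dual norm 1. The answer is thus valid for the new norm. An answer with $a=0$ is valid for every norm.

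Hence any sequence of at most $Q$ such answers is consistent with a member of $\mathcal C$. The algorithm must therefore stop within $Q$ queries and produce an output.

Add to the returned functionals one with $\|\phi\|_{p'}=1$ and $\langle\phi,v\rangle=\|v\|_p$. Pad the list to length $Q+1$ by repetition, and apply Lemma 6. All answers remain valid, and (3) gives $\|v\|=\|v\|_p$. $\square$

**Proof of Theorem 2(b).** Let $S=\{e_1,\dots,e_n\}\subset\mathbb R^n$, and let $v$ be the weighted centroid of the output minus $c(S)$.

The output uses at most $m$ points, with weights summing to 1. The corresponding coordinates of $v$ therefore sum to at least $1-m/n\ge\frac12$. By Hölder's inequality,

$$\|v\|_p\ge\tfrac12m^{-1/p'}=\tfrac12m^{\theta\gamma-\gamma}.$$

In the norm of Lemma 7 we have $\|v\|=\|v\|_p$ and $\sigma(S)\le\|e_1-c(S)\|_1=2-2/n$. So the loss on $\mathcal C$ is at least

$$\frac{m^{\theta\gamma}}{4-4/n}.\tag{11}$$

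By (10), the class of norms of type $(q,\tau)$ can serve as $\mathcal C$ whenever $B^{\theta\gamma}\le\tau$, that is, whenever $\theta\gamma\le\beta(B)$. If $\beta(B)<\gamma$, take $\theta\gamma=\beta(B)$. Otherwise take $\theta$ so close to 1 that (11) is at least $m^\gamma/4$. $\square$

**Proof of Theorem 3.** All $o(1)$ terms refer to $\nu\to0$ and are uniform in $n,m,Q$. Note that $\Lambda\ge1/\nu\to\infty$.

For the upper bound, run Block-Centroid with

$$g=\lfloor\tfrac12\log_2Q\rfloor,\qquad h=\lceil1/(\nu\ln\Lambda)\rceil.$$

It makes at most $4n\sqrt Q\le Q$ queries. We have $\nu h\le\nu+1/\ln\Lambda=o(1)$ and $b=gh=\Omega(\Lambda/\ln\Lambda)$. Thus Lemma 5 applies with $\lambda=(1+o(1))\tau$ and $\beta\le(1+o(1))\ln\tau/\ln\Lambda$. For small $\nu$ we have $\lambda\le2\tau$ and $\beta\le\gamma/2$, which gives the stated bound.

For the lower bound, take $r=\ln(Q+2)/\nu$ and define $\theta$ by

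$$\theta\gamma=\frac{\ln\tau}{\ln(c_qr)}=(1-o(1))\frac{\ln\tau}{\ln\Lambda}.$$

For small $\nu$ we have $r\ge2$ and $\theta<1$. With $N=Q+1$, Lemma 6 gives $\tau_0=\tau$ and $\nu_0=\theta\nu\le\nu$. The class in the theorem can therefore serve as $\mathcal C$, and (11) completes the proof. $\square$

**Proof of Theorem 1.** Here $\gamma=\frac12$.

(a) Apply Theorem 2(a) with $b=\lfloor\log_2(1/\varepsilon)\rfloor$. Then

$$\beta=\beta(b)=(1+o(1))\frac{\ln\tau}{\ln\ln(1/\varepsilon)}.$$

Once $\beta\le\frac14$, the squared error is at most $400\tau^2m^{2\beta-1}\mathrm{Var}(S)$. It suffices to take $m=\lceil(400\tau^2/\varepsilon)^{1/(1-2\beta)}\rceil$, which has the stated form.

(b) We may assume $m=m(\varepsilon)\le\varepsilon^{-2}$. Take $n=d=2m$. Then $Q=\mathrm{poly}(1/\varepsilon)$ and $B=O(\ln(1/\varepsilon))$, so

$$\beta:=\min\{\tfrac12,\beta(B)\}\ge(1-o(1))\frac{\ln\tau}{\ln\ln(1/\varepsilon)}.$$

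The algorithm has loss at most $\sqrt{\varepsilon m}$. Theorem 2(b) therefore gives $m^{1-2\beta}\ge1/(16\varepsilon)$, and the bound follows.

(c) Suppose $|T|\le m=\lfloor C/\varepsilon\rfloor$ for a constant $C\ge1$, and take $n=d=2m$. The loss is at most $\sqrt C$. For $m>16C$, Theorem 2(b) forces $m^{\beta(B)}\le4\sqrt C$. Equivalently,

$$C_2\ln(Q+2)\ge m^{\ln\tau/\ln(4\sqrt C)}.\qquad\square$$

## 5. Applications and remarks

*Finding the signs in the type inequality.* For vector balancing, the trade-off has a particularly simple form.

**Corollary 1.** *Let $\tau>1$, and let $L\ge1$ be an integer with $\tau^L<n^\gamma$. Given $y_1,\dots,y_n$ and an oracle for a norm of type $(q,\tau)$, consider finding signs with*

$$\Big\|\sum_i\epsilon_iy_i\Big\|\le\tau^L\Big(\sum_i\|y_i\|^q\Big)^{1/q}.$$

*A deterministic algorithm does this with $O(n2^{n^{1/L}})$ queries. In dimension $n$, every deterministic algorithm with a budget of $Q\ge1$ queries needs $Q\ge\exp(n^{1/L}/C_q)-2$.*

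**Proof.** The upper bound is Lemma 4(i) with $b=\lceil n^{1/L}\rceil$.

For the lower bound, suppose $B=C_q\ln(Q+2)<n^{1/L}$. We can then choose $\theta$ with

$$L\ln\tau/\ln n<\theta\gamma<\min\{\gamma,\beta(B)\}.$$

Apply (10) and Lemma 7 to $y_i=e_i$ and $v=\sum_i\epsilon_ie_i$. The resulting norm has type $(q,\tau)$ and $\|e_i\|\le1$. But $\|v\|=n^{1/q+\theta\gamma}>\tau^Ln^{1/q}$, a contradiction. $\square$

In particular, for fixed $q$ and $\tau>1$, finding signs that meet the bound in (1) takes $2^{\Theta(n)}$ deterministic queries.

*Approximate Carathéodory theorems.* Suppose $x=\sum_iw_ix_i$ is a given convex combination of $n$ points within distance $R$ of $x$. Round the weights to multiples of $1/(nm)$, keeping their sum equal to 1. This moves $x$ by at most $R/m$ and makes it the centroid of $nm$ points with $\sigma\le2R$. Theorem 2(a) then applies. Block-Centroid uses only linear combinations and norms, so it works in every Banach space of nontrivial type, including those of James.

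*Greedy methods.* Strong queries implement the subgradient, line search and fully corrective steps of greedy and Frank–Wolfe algorithms. By Theorem 2(b), no deterministic method with polynomially many such steps attains Maurey's bound, up to a constant, on all norms of type $(q,\tau)$ with $\tau>1$.

*Random bits.* Suppose an algorithm uses $\ell$ random bits and $Q$ queries. In Lemma 7 we may collect the functionals of all $2^\ell$ runs, so that $N=2^\ell(Q+1)$. Theorem 2(b) then holds for all runs simultaneously, with $B=O(\ell+\ln(Q+2))$. For $n=2m$ and polynomially many queries, achieving constant loss with any positive probability therefore requires $m^{\Omega(1)}$ random bits.

*Renorming.* Apply (10) to the norming functionals of $N\ge2$ vectors in $\ell_p^d$, where $1<p<2$. These vectors keep their exact lengths in a norm $\|\cdot\|\le\|\cdot\|_p$ with type 2 constant at most $(17\ln(N+1))^{1/p-1/2}$. The order of growth is optimal, because the $N=2^b$ sign vectors of $\ell_p^b$ force a constant of at least $b^{1/p-1/2}$.

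*Scope.* The lower bounds concern algorithms that access the norm through an oracle. They do not restrict an algorithm designed for one explicitly known norm. Our bounds also leave a gap for nearly linear query budgets. With $n=2m$ and $O(n)$ queries, Theorem 2(a) gives a loss that is a small fixed power of $m$, while Theorem 2(b) forces only $m^{\Omega(1/\log\log m)}$. We do not know which is correct.
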